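\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Var}{\textnormal{Var}}
\newcommand{\Ent}{\textnormal{Ent}}
\newcommand{\tr}{\textnormal{Tr}}
\newcommand{\diff}{\textnormal{d}}
\newcommand{\er}{\mathbf{r}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of a Dimension-free Bound for Sample Covariance Matrices
under a Log-Sobolev Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the dimension-free bound of Nakakita, Alquier, and
Imaizumi for sample covariance matrices of dependent vectors under a log-Sobolev
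inequality. The proof yields smaller constants and a bound for every sample size.
It rests on a union bound for arbitrary random symmetric matrices, whose cost is
exponential in the effective rank rather than in the dimension. This union bound
follows from the parallelogram identity and the Cauchy--Schwarz inequality.
No chaining, variational inequality, or estimate of high moments is needed.
\end{abstract}

\section{Introduction}

This note concerns the error of a sample covariance matrix computed from dependent
observations. Given random vectors $X_1,\ldots,X_n$ in $\R^p$ with a common second
moment $\Sigma=\E[X_iX_i^\top]$, the quantity to be bounded is the operator norm
\begin{equation*}
  \left\|\frac1n\sum_{i=1}^nX_iX_i^\top-\Sigma\right\|.
\end{equation*}
A bound is called \textit{dimension-free} if it involves the effective rank
$\er(\Sigma)=\tr(\Sigma)/\|\Sigma\|$ in place of $p$.

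\citet{nai2024} stated such a bound under boundedness and weak dependence. Their
corrigendum \citep{nai2025} reports an error and replaces the main theorem by one
that assumes a log-Sobolev inequality for the joint law of the standardized sample.
This corrected result, Theorem~1 of \citet{nai2025}, is the one we prove.%
\footnote{The uncorrected statement, Theorem~4 of \citet{nai2024}, is false. Take
$p=1$ and three independent observations $M_i$ uniform on $\{0,2a\}$. The error of
their mean is always at least $a/3$, whereas the claimed bound
$8\sqrt2\,a^2\sqrt{(4+t)/3}$ is below $a/3$ for small $a>0$.}

Several methods lead to dimension-free bounds. For independent subgaussian vectors,
\citet{kl2017} used generic chaining. \citet{zhivotovskiy2024} obtained explicit
constants by the variational (PAC-Bayes) method, following \citet{cg2017} and
\citet{oliveira2016}, and the proof of \citet{nai2025} adapts his argument. In work
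on sketching, \citet{cnw2016} passed from moment bounds on low-dimensional subspaces
to effective-rank bounds by a block decomposition. The closest work to ours, and the
simplest earlier route we know, is that of \citet[Lemma~1 and
Theorem~3]{bahmani2025}. He treats independent matrices by comparing high moments of
the operator norm with those of the quadratic form at an independent Gaussian vector.
\citet{dm2026} use a related moment comparison for tensors.

\subsection{Focus and Result}

Our aim is to reduce the theorem directly to a tail bound for one scalar random
variable at one level. We show that for every random symmetric matrix $D$ and every
$\eps>0$,
\begin{equation}\label{eq:union}
  \Pr\big(\|D\|>2\eps\|\Sigma\|\big)\le 36\,e^{4\er(\Sigma)}
  \sup_{v\in\R^p}\Pr\big(|v^\top Dv|>\eps\,v^\top\Sigma v\big).
\end{equation}
This has the form of the usual union bound over a net of the sphere, with
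$36e^{4\er(\Sigma)}$ in place of the cardinality $9^p$. When $D$ is the error of the
sample covariance matrix, the probability on the right is controlled by the
concentration of a single Lipschitz function, and the theorem follows.

We borrow three ideas. Testing $D$ at a Gaussian vector, bounding from below the
probability of a large value, and applying Tonelli's theorem is the scheme of
\citet{bahmani2025}. Shifting a Gaussian measure by a vector of squared length of
order $\er(\Sigma)$, together with the restriction to an ellipsoid of measure at
least $1/2$, comes from \citet{zhivotovskiy2024}. Recovering a polynomial at a given
point from its values at randomly shifted points is the self-correction device of
\citet{lipton1991} and \citet{blr1993}. Our contribution is their combination into
\eqref{eq:union}, which compares probabilities directly and assumes nothing about the
law of $D$.

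\subsection{Organization}

Section~\ref{sec:main} states the theorem and proves it in full, and then compares
the argument with earlier ones. Section~\ref{sec:conclusion} gives a brief
conclusion.

\subsection{Notation}

The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the operator
norm of a matrix; thus $\|D\|=\max_{\|u\|=1}|u^\top Du|$ for symmetric $D$. A nonzero
positive semi-definite $\Sigma$ has $\er(\Sigma)\ge1$, and we put $\er(0)=0$. We
write $\Sigma^\dagger$ for the Moore--Penrose inverse and $\gamma$ for the standard
Gaussian measure on $\R^p$.

\section{The main theorem under a log-Sobolev inequality}\label{sec:main}

We first recall the hypothesis. The law of a random vector $Z$ satisfies a
\textit{log-Sobolev inequality} with constant $K>0$ if
\begin{equation*}
  \Ent\big(g(Z)^2\big)\le 2K\,\E\big[\|\nabla g(Z)\|^2\big]
\end{equation*}
for all locally Lipschitz $g$, where $\Ent(Y)=\E[Y\log Y]-\E[Y]\log\E[Y]$.

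\begin{theorem}[dimension-free bound under dependence]\label{thm:main}
Let $X_1,\ldots,X_n$ be random vectors in $\R^p$ with $\E[X_iX_i^\top]=\Sigma$ for
each $i$, and put $Z_i=(\Sigma^\dagger)^{1/2}X_i$. Assume that the law of
$Z=(Z_1,\ldots,Z_n)$ on $\R^{pn}$ satisfies a log-Sobolev inequality with constant
$K$. Then, for every $t\ge0$, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:main}
  \left\|\frac1n\sum_{i=1}^nX_iX_i^\top-\Sigma\right\|
  \le(4\delta+2\delta^2)\|\Sigma\|,
  \qquad\text{where }\delta:=\sqrt{\frac{2K(9\er(\Sigma)+t)}{n}}.
\end{equation}
In particular, if $n\ge2K(9\er(\Sigma)+4t)$, then with the same probability,
\begin{equation}\label{eq:nai}
  \left\|\frac1n\sum_{i=1}^nX_iX_i^\top-\Sigma\right\|
  \le12\sqrt K\,\|\Sigma\|\sqrt{\frac{9\er(\Sigma)+4t}{n}}.
\end{equation}
\end{theorem}

The second assertion is exactly Theorem~1 of \citet{nai2025}. It follows from the
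first because the condition on $n$ gives $\delta\le1$, and hence
$4\delta+2\delta^2\le6\delta$. This even replaces $12$ by $6\sqrt2$ and $4t$ by $t$.
The vectors need not be centered, and $\Sigma$ may be singular.

\subsection{Proof of Theorem \ref{thm:main}}

We begin with the union bound.

\begin{lemma}[union bound with the effective rank]\label{lem:union}
Let $\Sigma\ne0$ be a deterministic $p\times p$ positive semi-definite matrix, let
$D$ be a random $p\times p$ symmetric matrix, and let $\eps>0$. Then
\eqref{eq:union} holds.
\end{lemma}

\begin{proof}
Dividing $D$ and $\Sigma$ by $\|\Sigma\|$, we may assume that $\|\Sigma\|=1$, so that
$r:=\er(\Sigma)=\tr(\Sigma)$. Consider the random set of bad vectors
\begin{equation*}
  B=\{v\in\R^p:|v^\top Dv|>\eps\,v^\top\Sigma v\}.
\end{equation*}
In the first two steps, we fix a realization of $D$ with $\|D\|>2\eps$.

(Step 1: one of three points is bad)
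Choose $h$ with $\|h\|^2=4r$ and $|h^\top Dh|>8r\eps$. If $x^\top\Sigma x\le2r$, then
at least one of $x$, $x+h$, $x-h$ lies in $B$. Otherwise, the parallelogram identity
for $D$ and for $\Sigma$ would give the contradiction
\begin{align*}
  2|h^\top Dh|
  &=\big|(x+h)^\top D(x+h)+(x-h)^\top D(x-h)-2x^\top Dx\big|\\
  &\le\eps\,(4x^\top\Sigma x+2h^\top\Sigma h)\le16r\eps.
\end{align*}

(Step 2: the bad set is not small)
Since $\int x^\top\Sigma x\,\gamma(\diff x)=r$, Markov's inequality gives
$\gamma\{x:x^\top\Sigma x\le2r\}\ge1/2$. By Step~1, some $a\in\{0,h,-h\}$ therefore
satisfies
\begin{equation*}
  \frac16\le\gamma\{x:x+a\in B\}
  =\int_Be^{a^\top y-\|a\|^2/2}\,\gamma(\diff y)
  \le\gamma(B)^{1/2}e^{\|a\|^2/2}.
\end{equation*}
The last step uses the Cauchy--Schwarz inequality and
$\int e^{2a^\top y}\gamma(\diff y)=e^{2\|a\|^2}$. As $\|a\|^2\le4r$, we get
$\gamma(B)\ge e^{-4r}/36$.

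(Step 3: averaging)
We have shown that $\mathbf 1\{\|D\|>2\eps\}\le36e^{4r}\gamma(B)$ for every
realization of $D$. Taking expectations proves the lemma, since by Tonelli's theorem,
\begin{equation*}
  \E[\gamma(B)]=\int\Pr(v\in B)\,\gamma(\diff v)\le\sup_{v\in\R^p}\Pr(v\in B).
  \qedhere
\end{equation*}
\end{proof}

The log-Sobolev inequality enters only through the following textbook fact
\citep[see][]{ledoux1999}. We include Herbst's proof to keep the note
self-contained.

\begin{lemma}[concentration of Lipschitz functions]\label{lem:herbst}
Suppose that the law of $Z$ satisfies a log-Sobolev inequality with constant $K$,
that $f$ is $L$-Lipschitz, and that $F=f(Z)$ is integrable. Then $\Var(F)\le KL^2$,
and $\Pr(|F-\E F|>\delta)\le2\exp(-\delta^2/(2KL^2))$ for all $\delta>0$.
\end{lemma}

\begin{proof}
Let $f$ first be smooth and bounded, and put $\psi(\lambda)=\log\E[e^{\lambda F}]$.
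The log-Sobolev inequality for $g=e^{\lambda f/2}$ gives
$\lambda\psi'(\lambda)-\psi(\lambda)\le KL^2\lambda^2/2$, that is,
$(\psi(\lambda)/\lambda)'\le KL^2/2$ for $\lambda>0$. We integrate from $0$, where
$\psi(\lambda)/\lambda$ tends to $\E F$, and do the same for $-f$. This yields
\begin{equation*}
  \E\big[e^{\lambda(F-\E F)}\big]\le e^{KL^2\lambda^2/2},\qquad\lambda\in\R.
\end{equation*}
By truncation and mollification, a general $f$ is a pointwise limit of smooth bounded
$L$-Lipschitz functions dominated by $|f|+1$. The displayed bound extends to it by
dominated convergence for the means and Fatou's lemma. Expanding at $\lambda=0$ gives
the variance bound, and Markov's inequality with $\lambda=\pm\delta/(KL^2)$ gives the
tail bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We have $\E[(w^\top X_i)^2]=0$ for $w\in\ker\Sigma$, so almost surely $X_i$ lies in
the range of $\Sigma$ and $X_i=\Sigma^{1/2}Z_i$. In particular, the case $\Sigma=0$
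is trivial, and we assume $\Sigma\neq0$. Put
$D=n^{-1}\sum_{i=1}^nX_iX_i^\top-\Sigma$.

(Step 1: a fixed direction)
We claim that for every $v\in\R^p$,
\begin{equation}\label{eq:fixed}
  \Pr\big(|v^\top Dv|>(2\delta+\delta^2)\,v^\top\Sigma v\big)
  \le2e^{-n\delta^2/(2K)}=2e^{-9\er(\Sigma)-t}.
\end{equation}
If $v^\top\Sigma v=0$, then $v^\top Dv=0$ almost surely and the claim holds.
Otherwise, rescale $v$ so that $u=\Sigma^{1/2}v$ is a unit vector. Then
\begin{equation*}
  F=\left(\frac1n\sum_{i=1}^n(u^\top Z_i)^2\right)^{1/2}
   =\left(\frac1n\sum_{i=1}^n(v^\top X_i)^2\right)^{1/2}
\end{equation*}
is an $n^{-1/2}$-Lipschitz function of $Z$ with $\E[F^2]=1$. Its mean $m$ lies in
$[0,1]$, and
\begin{equation*}
  v^\top Dv=F^2-1=2m(F-m)+\big[(F-m)^2-\Var(F)\big].
\end{equation*}
Lemma~\ref{lem:herbst} gives $\Var(F)\le K/n\le\delta^2$. On the event
$|F-m|\le\delta$, the bracket is thus a difference of two numbers in $[0,\delta^2]$,
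and so $|v^\top Dv|\le2\delta+\delta^2$. The tail bound of Lemma~\ref{lem:herbst} now
gives \eqref{eq:fixed}.

(Step 2: all directions)
Lemma~\ref{lem:union} with $\eps=2\delta+\delta^2$, together with \eqref{eq:fixed},
yields
\begin{equation*}
  \Pr\big(\|D\|>(4\delta+2\delta^2)\|\Sigma\|\big)
  \le72\,e^{-5\er(\Sigma)-t}\le e^{-t},
\end{equation*}
because $\er(\Sigma)\ge1$ and $e^5>72$. This proves \eqref{eq:main}, and hence
\eqref{eq:nai}.
\end{proof}

\begin{remark}[general random matrices]
Remark~2 of \citet{nai2025} extends \eqref{eq:nai} to
$D=n^{-1}\sum_{i=1}^nM_i-\Sigma$, where the $M_i$ are positive semi-definite with
mean $\Sigma$. It assumes an exponential moment bound for every positive
semi-definite test matrix. For the rank-one test matrix
$\Sigma^{1/2}vv^\top\Sigma^{1/2}$ with $v^\top\Sigma v=1$, that assumption reads
\begin{equation*}
  \E\big[\exp(\tau n\,v^\top Dv)\big]
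  \le\exp\left(\frac{2Kn\tau^2}{1-2K\tau}\right),\qquad\tau<\frac1{2K}.
\end{equation*}
This special case suffices for our proof. Let $\tau_0=\delta/(2K(1+\delta))$. At
$\tau=\pm\tau_0$, the right-hand side is at most $e^{n\tau_0\delta}$, so Markov's
inequality gives
\begin{equation*}
  \Pr\big(|v^\top Dv|>2\delta+\delta^2\big)
  \le2e^{-n\tau_0(\delta+\delta^2)}=2e^{-n\delta^2/(2K)}.
\end{equation*}
Directions with $v^\top\Sigma v=0$ are again trivial, so \eqref{eq:fixed} holds.
Step~2 applies unchanged, and $\|D\|$ obeys the bounds \eqref{eq:main} and
\eqref{eq:nai}.
\end{remark}

\begin{remark}[comparison]
(i) The proof of \citet{nai2025} derives exponential moments of quadratic forms from
two Gr\"onwall arguments. It then applies the PAC-Bayes inequality twice with
truncated Gaussian posteriors, controls a residual trace term by two further tail
bounds, and optimizes a parameter under a constraint. Here the standard
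Lemma~\ref{lem:herbst} replaces the first of these steps, and Lemma~\ref{lem:union}
replaces all the others.

(ii) Theorem~3 of \citet{bahmani2025} is stated for independent matrices and with an
unspecified constant. Independence enters only through a bound in a fixed direction,
so his method can be adapted to the present setting. With $G\sim\gamma$, it needs
moment bounds of order $q\asymp\er(\Sigma)+t$ for both $v^\top Dv$ and
$G^\top\Sigma G$. It also needs an anti-concentration bound for $G^\top DG$, obtained
from resampling along an extreme eigenvector and a lower bound on the Gaussian tail,
and the tuning of two parameters. Our set $B$ instead compares $|v^\top Dv|$ with
$v^\top\Sigma v$, which is the scale at which \eqref{eq:fixed} is stated. As a result,
both high-moment estimates and the tuning disappear, and only the mean of
$G^\top\Sigma G$ is used. Steps~1 and~2 of Lemma~\ref{lem:union} take the place of
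the anti-concentration bound.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The corrected theorem of Nakakita, Alquier, and Imaizumi follows from Lipschitz
concentration in one direction and one deterministic fact. If $\|D\|>2\eps\|\Sigma\|$,
then $|v^\top Dv|>\eps\,v^\top\Sigma v$ on a set of Gaussian measure at least
$e^{-4\er(\Sigma)}/36$. The dependence among the observations matters only for the
scalar bound \eqref{eq:fixed}, so any other assumption that yields this bound also
yields the theorem. We have not tried to optimize the constants.

\end{document}
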